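\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Regret Bound Behind\\ Soft Inducement of No-Regret Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Yorulmaz, Velicheti, Bastopcu, and Ba\c{s}ar, a high-probability regret bound for EXP3.P started from arbitrary weights. We observe that the exploration floor of each arm covers the growth of its weight in one round. Consequently, the weight update can be analyzed with $1+x\le e^x$ alone, and the second-order term that occupies most of the earlier proof never appears. The resulting bound holds under weaker hypotheses, omits one term of the original, and halves another. Finally, we recover the convergence rate of the directness gap for Stackelberg-initiated players from the same two lemmas.
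\end{abstract}

\section{Introduction}
A mediator who wants learning agents to adopt a given action profile can pay them, and she can control what they know \cite{zhang}. Yorulmaz, Velicheti, Bastopcu, and Ba\c{s}ar \cite{source} use one round of information design to give the players favorable initial strategies, after which the players run the bandit algorithm EXP3.P \cite{auer,bcb}. Their main theorem \cite[Theorem 5]{source} quantifies the benefit. For $K$ arms, $T$ rounds, and parameters with $(1+\beta)K\eta\le\gamma\le\frac12$, it bounds the regret, with probability at least $1-\delta$, by
\begin{equation}\label{eq:source}
\beta KT+\gamma T+(1+\beta)\eta KT+\frac{\ln(1/\pi^*)}{\eta}+\frac{\ln(K/\delta)}{\beta},
\end{equation}
where $\pi^*$ is the initial weight of the best arm in hindsight. After tuning, the leading term is $\sqrt{KT}\big(4\sqrt{\ln(1/\pi^*)}+2\sqrt{\ln(K/\delta)}\big)$. Their steering rate \cite[Theorem 6]{source} is deduced from this bound.

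Our work proves \eqref{eq:source} without its third term and with half of its last term. The proof, in Section~\ref{sec:regret}, consists of a pointwise inequality for the weights and the usual application of Markov's inequality. It uses no outside result on bandits.

The closest proof to ours is that of Bubeck and Cesa-Bianchi \cite[Section 3.2]{bcb} for uniform weights, which \cite{source} adapts. It splits off a centered log-moment generating function and bounds it by a second moment. It then bounds the second moments by the largest cumulative gain estimate, which must be absorbed at the end. We need none of these steps. The last is also the one that causes difficulty for non-uniform weights (Remark~\ref{rem:gap}). Neu \cite{neu} gives a cleaner analysis for a different algorithm, EXP3-IX, where a second-order term remains and is controlled by a second use of concentration. Table~\ref{tab} compares these arguments. The cost of favoring particular arms was studied earlier by Lattimore \cite{lattimore}.

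Our argument also relates to three older ideas. First, we recall from Audibert and Bubeck \cite{ab} that, for uniform weights, enough exploration can pay for the Taylor remainder, which gives a pathwise inequality of the kind in Lemma~\ref{lem:path}. Our contribution is a derivation that produces no remainder, and its use for arbitrary initial weights. Second, comparing a learner multiplicatively with its one-step look-ahead goes back to Kalai and Vempala \cite{kv} and is developed in \cite{dp}; our inequality \eqref{eq:key} is a comparison of this type. Third, Lemma~\ref{lem:conc} is the standard confidence bound \cite[Lemma 3.1]{bcb}, proved by the lower-tail estimate for nonnegative variables \cite{maurer}. Its factor of $2$ has a counterpart in \cite[Corollary 1]{neu}.

\begin{table}[h]
\centering
\caption{Comparison of High-Probability Analyses}\label{tab}
\begin{tabular}{|c|c|c|c|}
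\hline
\textbf{Proof} & \textbf{Algorithm} & \textbf{Weights} & \textbf{Second-order term}\\
 & & & \textbf{of the weight update}\\ \hline
\cite{bcb} & EXP3.P & uniform & via largest estimate\\ \hline
\cite{neu} & EXP3-IX & uniform & via concentration\\ \hline
\cite{source} & EXP3.P & arbitrary & via largest estimate\\ \hline
Here & EXP3.P & arbitrary & none\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}
We consider a bandit problem with arms $i\in\{1,\dots,K\}$. In round $t$, a possibly adaptive adversary fixes gains $g_{i,t}\in[0,1]$. The learner draws an arm $A_t$ from a distribution $p_t$ and sees only $g_{A_t,t}$. We write $\mathbb{E}_t$ for expectation given everything that precedes this draw, including $p_t$ and the current gains, so that $\mathbb{E}_t[\mathbf{1}\{A_t=i\}]=p_{i,t}$.

The learner follows Algorithm~\ref{alg}. As in the proof of \cite[Theorem 5]{source}, the probability vector $\pi$ gives the initial weights, and exploration is mixed in from the first round.

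\begin{algorithm}[h]
\caption{EXP3.P with initial weights $\pi$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\beta>0$, $\gamma\in(0,1]$, probability vector $\pi$
\STATE $q_1\gets\pi$
\FOR{$t=1,\dots,T$}
\STATE $p_{i,t}\gets(1-\gamma)q_{i,t}+\gamma/K$ for all $i$; draw $A_t\sim p_t$
\STATE $\widehat g_{i,t}\gets\big(g_{i,t}\mathbf{1}\{A_t=i\}+\beta\big)/p_{i,t}$ for all $i$
\STATE $Z_t\gets\sum_j q_{j,t}e^{\eta\widehat g_{j,t}}$
\STATE $q_{i,t+1}\gets q_{i,t}e^{\eta\widehat g_{i,t}}/Z_t$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We denote the true, estimated, and collected totals by
\[
G_i=\sum_{t=1}^T g_{i,t},\quad \widehat G_i=\sum_{t=1}^T\widehat g_{i,t},\quad V=\sum_{t=1}^T g_{A_t,t}.
\]
For an arm $i^*$ that maximizes $G_i$, the \textit{regret} is $R_T=G_{i^*}-V$, and $\pi^*=\pi_{i^*}$. Bounds involving $\ln(1/\pi^*)$ are vacuous when $\pi^*=0$.

\section{Regret Under Non-Uniform Initialization}\label{sec:regret}
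We first compare the estimated totals with what the learner collects. This step involves no probability.

\begin{lemma}\label{lem:path}
Let $(1+\beta)K\eta\le\gamma\le1$. Then, on every run of Algorithm~\ref{alg} and for every arm $i$ with $\pi_i>0$,
\[
(1-\gamma)\Big(\widehat G_i-\frac{\ln(1/\pi_i)}{\eta}\Big)\le V+\beta KT.
\]
\end{lemma}

\begin{proof}
Fix a round, omit its index, and put $x_j=\eta\widehat g_j\ge0$. Since $p_jx_j\le\eta(1+\beta)\le\gamma/K$,
\begin{equation}\label{eq:key}
(1-\gamma)q_j=p_j-\frac{\gamma}{K}\le p_j(1-x_j)\le p_je^{-x_j}.
\end{equation}
Using $\ln Z\le Z-1$, then \eqref{eq:key}, and then $1-e^{-x}\le x$, we get
\begin{align*}
(1-\gamma)\ln Z&\le\sum_j(1-\gamma)q_j(e^{x_j}-1)\\
&\le\sum_jp_j(1-e^{-x_j})\\
&\le\sum_jp_jx_j=\eta(g_A+\beta K).
\end{align*}
Summing over the rounds gives $(1-\gamma)\sum_t\ln Z_t\le\eta(V+\beta KT)$. Finally, $\pi_ie^{\eta\widehat G_i}/\prod_tZ_t=q_{i,T+1}\le1$, so $\sum_t\ln Z_t\ge\eta\widehat G_i-\ln(1/\pi_i)$.
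\end{proof}

Next, we compare the estimated totals with the true ones.

\begin{lemma}\label{lem:conc}
Let the $p_t$ be any adaptively chosen positive distributions, and define $\widehat g_{i,t}$ as in Algorithm~\ref{alg}. For each fixed arm $i$ and each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
G_i\le\widehat G_i+\frac{\ln(1/\varepsilon)}{2\beta}.
\]
\end{lemma}

\begin{proof}
Omit the indices $i,t$, and put $X=2\beta g\mathbf{1}\{A_t=i\}/p$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $g\le1$,
\[
\mathbb{E}_t[e^{-X}]\le1-2\beta g+2\beta^2/p\le e^{-2\beta g+2\beta^2/p}.
\]
As $2\beta\widehat g=X+2\beta^2/p$, this says that $\mathbb{E}_t[e^{2\beta(g-\widehat g)}]\le1$. Conditioning round by round gives $\mathbb{E}[e^{2\beta(G_i-\widehat G_i)}]\le1$, and Markov's inequality finishes the proof.
\end{proof}

The two lemmas together give the main theorem.

\begin{theorem}\label{thm:main}
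Let $\delta\in(0,1)$, $\ell=\ln(K/\delta)$, and $L=\ln(1/\pi^*)$. If $(1+\beta)K\eta\le\gamma\le1$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le\beta KT+\gamma T+\frac{L}{\eta}+\frac{\ell}{2\beta}.
\end{equation}
In particular, $R_T$ is at most \eqref{eq:source}. Moreover, suppose that $\pi^*$ is known in advance, as the tuning in \cite{source} requires, or only that $\pi^*\ge\delta/K$ is known. Then the parameters can be chosen so that, with probability at least $1-\delta$,
\begin{equation}\label{eq:tuned}
R_T\le\sqrt{KT}\big(4\sqrt{L}+2\sqrt{\ell}\big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:conc} to every arm with $\varepsilon=\delta/K$. With probability at least $1-\delta$, all $K$ conclusions hold. Then, since $G_{i^*}\le T$,
\[
G_{i^*}\le\gamma T+(1-\gamma)G_{i^*}\le\gamma T+(1-\gamma)\widehat G_{i^*}+\frac{\ell}{2\beta}.
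\]
Lemma~\ref{lem:path} gives $(1-\gamma)\widehat G_{i^*}\le V+\beta KT+L/\eta$, which proves \eqref{eq:main}.

For the tuning, take a constant $a>0$ and set
\begin{gather*}
\beta=\min\Big\{1,\sqrt{\tfrac{\ell}{2KT}}\Big\},\qquad\eta=\frac{a}{\sqrt{KT}},\\
\gamma=\min\{1,(1+\beta)K\eta\}.
\end{gather*}
If $\beta<1$ and $\gamma<1$, then \eqref{eq:main} yields
\begin{equation}\label{eq:a}
R_T\le\sqrt{KT}\big(\sqrt{2\ell}+2a+L/a\big).
\end{equation}
Otherwise $\sqrt{2KT\ell}\ge T$ or $2a\sqrt{KT}\ge T$, and \eqref{eq:a} follows from $R_T\le T$. If $\pi^*<1$ is known, choose $a=\sqrt L$, which makes the bracket $3\sqrt L+\sqrt{2\ell}$. If $\pi^*\ge\delta/K$, which includes $\pi^*=1$, choose $a=\sqrt\ell/4$. Then $L\le\ell$, so the bracket is at most $4\sqrt L+(\sqrt2+\frac12)\sqrt\ell$. Both choices give \eqref{eq:tuned}.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in \cite{source} reaches an upper bound that contains
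\[
(1+\beta)\eta K\max_j\widehat G_j-(1-\gamma)\widehat G_{i^*}.
\]
It then substitutes a lower bound for the maximum, although the maximum has a positive coefficient. With uniform weights, one may replace $i^*$ by the maximizing arm and merge the two terms. With non-uniform weights, this would replace $\pi^*$ by the weight of another arm, so the step needs a further argument. Theorem~\ref{thm:main} confirms the stated bound without meeting this term.
\end{remark}

\section{Directness Gap of Stackelberg-Initiated Players}
The proof of the main theorem is now complete. We next show that the same lemmas give its application to steering.

In the investment game of \cite{source}, states $\theta_t\in\{G,B\}$ are drawn independently from a known prior with full support. A fixed public signaling policy turns each state into a signal $s_t\in\{g,b\}$. Let $\rho_s$ be the probability of signal $s$, discarding any signal with $\rho_s=0$, and let $T_s$ be the number of rounds in which it occurs.

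After seeing the signal, two players independently choose to invest ($I$) or not ($N$), so $K=2$. Action $N$ earns $0$. Action $I$ earns $z>0$ and a payment $M$, plus $y_{\theta_t}$ if the other player also invests, where $y_B<0<y_G$. The payment is large enough that $\kappa=M+z+y_B>0$. We choose units in which $M+z+y_G\le1$, so that all gains lie in $[0,1]$. The \textit{directness gap} $\Delta(T)$ is the fraction of rounds in which the joint action is not $(I,I)$.

Each player runs one copy of Algorithm~\ref{alg} per signal, with initial weight $\alpha_s$ on $I$. Its overall regret $R_{ovr}(T)$ is the sum of the regrets of its copies. Regular players use $\alpha_s=\frac12$, while Stackelberg-initiated players take $\alpha_s$ from the following preliminary game. For each signal, the players maximize $z\alpha_s+\mathbb{E}[y_\theta\mid s]\chi_s$ over the triangle with vertices $(\alpha_s,\chi_s)=(0,0),(\frac12,0),(1,1)$, with ties resolved toward $(1,1)$. Here $\chi_s$ is the probability that both invest. The mediator moves first and picks the signaling policy that maximizes $\sum_s\rho_s\alpha_s$.

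We need only two facts about this game. The vertex $(\frac12,0)$ beats $(0,0)$, so $\alpha_s\in\{\frac12,1\}$. Also, revealing the state produces $(1,1)$ in state $G$, so the mediator's optimal value exceeds $\frac12$. Hence at most one signal has $\alpha_s=\frac12$. Let $\zeta=(T_s/T)\ln2$ for that signal, and let $\zeta=0$ if there is none.

\begin{theorem}\label{thm:gap}
Fix $\delta\in(0,1)$, and put $\lambda=\ln(2K/\delta)$ and $L_s=\ln(1/\alpha_s)$. Let the copies for signal $s$ use
\[
\beta=\sqrt{\frac{\lambda}{2KT}},\qquad\eta_s=\sqrt{\frac{L_s}{K\rho_sT}}+\frac1T,
\]
and $\gamma_s=(1+\beta)K\eta_s$, with $T$ large enough that $\gamma_s\le\frac12$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
\Delta(T)\le\frac{2\sqrt{2K\ln(2K/\delta)}+4C}{\kappa\sqrt T}+O\Big(\frac1T\Big),
\end{equation}
where $C=\sqrt{\zeta K}$ for Stackelberg-initiated players and $C=\sqrt{2K\ln K}$ for regular players. The implied constant depends only on $\delta$, $\kappa$, and the $\rho_s$.
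\end{theorem}

\begin{proof}
For each player, apply Lemma~\ref{lem:conc} to action $I$ over all $T$ rounds, with $\varepsilon=\delta/4$. In round $t$, we take $p_t$ from the active copy, and we include the state, the signal, and the other player's action in the conditioning. By Chebyshev's inequality, with probability at least $1-\delta/2$, we also have $|T_s-\rho_sT|\le\sqrt{T/(2\delta)}$; this is the same event for both signals. We work on the intersection of these three events, which has probability at least $1-\delta$.

Fix a player. Over the rounds with signal $s$, let $V^s\le T_s$ be its collected gain and $\widehat G^s_I$ its estimated total for $I$. Lemma~\ref{lem:path} is pathwise, so it applies to these rounds. Since $\beta$, $\eta_s$, and $\gamma_s$ are $O(T^{-1/2})$,
\begin{align*}
\widehat G^s_I-V^s&\le\frac{\beta KT_s+\gamma_sT_s}{1-\gamma_s}+\frac{L_s}{\eta_s}\\
&=\beta KT_s+K\eta_s\rho_sT+\frac{L_s}{\eta_s}+O(1)\\
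&\le\beta KT_s+2\sqrt{KT_sL_s}+O(1),
\end{align*}
where the last line uses $\sqrt{\rho_sT}=\sqrt{T_s}+O(1)$. Action $I$ is best in every round, so $R_{ovr}(T)=G_I-V$. Summing over $s$ and adding the term $\lambda/(2\beta)$ from Lemma~\ref{lem:conc}, we obtain
\begin{equation}\label{eq:ovr}
R_{ovr}(T)\le\sqrt{2KT\lambda}+2\sum_s\sqrt{KT_sL_s}+O(1).
\end{equation}
Each round with a joint action other than $(I,I)$ adds at least $\kappa$ to the regret of some player. Thus $\kappa T\Delta(T)$ is at most twice the right side of \eqref{eq:ovr}. For Stackelberg-initiated players, the sum over $s$ equals $\sqrt{\zeta KT}$. For regular players, it is at most $\sqrt{2KT\ln K}$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:gap}.
\end{proof}

\begin{remark}
The leading terms in \eqref{eq:gap} are the two rates of \cite[Theorem 6]{source}, where $\zeta$ is denoted by $\gamma$. The Stackelberg bound is the smaller one because $\zeta\le\ln2$. The single-signal regret bounds in that theorem are \eqref{eq:tuned} with $\pi^*=\alpha_s$ and $\pi^*=1/K$. As in \cite{source}, the comparison is between upper bounds.
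\end{remark}

\section{Conclusion}
We have proved the regret bound of \cite{source} for arbitrarily initialized EXP3.P in a slightly stronger form. The hypothesis $(1+\beta)K\eta\le\gamma$ is usually used to justify a Taylor expansion. Read instead as the comparison \eqref{eq:key}, it bounds the growth of the total weight directly by the collected gain and the bias. Since this comparison is made arm by arm and round by round, it is unaffected by the initial weights and by the random number of rounds per signal, and so it also yields the steering rate.

\end{document}
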